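\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{lema}{Lemma}
\renewcommand{\thelema}{A.\arabic{lema}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\newcommand{\rmT}{{\rm T}}
\newcommand{\BBR}{{\mathbb R}}
\newcommand{\BBE}{{\mathbb E}}
\newcommand{\BBP}{{\mathbb P}}
\newcommand{\disk}{\overline{\mathbb D}}
\newcommand{\SP}{{\mathcal P}}
\newcommand{\SA}{{\mathcal A}}
\newcommand{\nh}{{\hat n}}
\newcommand{\tht}{\theta_{\rm true}}
\allowdisplaybreaks

\title{Loss of Simultaneous Stabilizability in Recursive Least Squares
Identification with Excess Model Order}
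\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When recursive least squares (RLS) fits an input/output model of too high an
order to noise-free, persistently exciting data, the estimates converge to a
model equivalent to the true system.
This work shows that this convergence gives no guarantee for feedback design.
It can happen that, at every sufficiently late step, the estimate is
stabilizable, but no linear time-invariant controller stabilizes both the
estimate and the true system.
Three thresholds for this failure are proved for stable, coprime,
single-input-single-output systems whose input has a positive rational spectrum.
First, with scalar regularization, model order $\nh\to\infty$, and a Gaussian
initial guess of variance $\sigma^2\le1$ per coefficient, centered at zero or at
the true coefficients, the probability of failure tends to one if
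$\sigma^2\nh\to\infty$ and to zero if $\sigma^2\nh\to0$.
Second, with zero initial guess and large $\nh$, the condition number of the
regularization at which failure becomes possible is $1+\Theta(\nh^{-1/2})$.
Both results hold for every nonzero system in the class.
Third, with zero initial guess and white input, the tuned/correlated kernel
causes failure for some system and order if and only if its decay parameter
exceeds $3/4$.
\end{abstract}

\section{Introduction}

Indirect adaptive control identifies a model and designs a controller as if that
model were exact \cite{goodwin}.
The model is often a discrete-time input/output model updated by recursive least
squares (RLS) \cite{nguyen}.
Since the true order is rarely known, it is common to choose an order that is
too high.
Lai and Bernstein \cite{lai} analyzed this case for an arbitrary initial guess
$\theta_0$ and an arbitrary regularization matrix $P_0^{-1}$.
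Under persistent excitation, they showed that the estimate at step $k$ converges
at rate $1/k$ to a model equivalent to the true system, and they computed the
coefficient of $1/k$.

This paper asks whether that result can be strengthened to a guarantee for
control.
The limit differs from the true system by a common polynomial factor, and
earlier work concerns the stability of this factor.
Kumaresan \cite{kumaresan} proved stability for minimum-norm linear prediction,
and Cristi and Feuer \cite{cristi} proved that suitably initialized RLS
converges to a stabilizable model.
Recently, Lee \emph{et al.} \cite{lee} proved stability of the factor for the
minimum-norm input/output model, which corresponds to $\theta_0=0$ and
$P_0=\rho I$, and observed that other equivalent models have unstable factors.
For diagonal weights, the zeros of analogous extremal polynomials were located
by B\'en\'eteau \emph{et al.} \cite{beneteau}.
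Unstable models have also been observed when stable spline kernels are applied
to finite, noisy records \cite{romeres}.

A controller, however, is designed for an estimate and not for the limit.
In an estimate the cancellation is typically inexact, so an unstable factor does
not prevent stabilization.
We therefore study a minimal requirement, namely that \emph{at least one} linear
time-invariant (LTI) controller stabilize both the estimate and the true system.
We say that RLS \emph{fails} if all sufficiently late estimates are stabilizable
but violate this requirement.
In that case, every LTI controller that stabilizes such an estimate, whatever
its order or design method, destabilizes the true system.

The main contribution of this work is to show that failure occurs, that it is
typical for random initial guesses at high order, and that the known guarantee
for $\theta_0=0$ and $P_0=\rho I$ has a vanishing margin.
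We consider noise-free data from a nonzero, stable, coprime,
single-input-single-output (SISO) system whose input has a positive rational
spectrum.
For every such system and large model order $\nh$, the margin has exact order
$\nh^{-1/2}$, both in the standard deviation of a Gaussian initial guess and in
the condition number of $P_0$.
Failure also occurs with zero initial guess, white input, and a standard
regularizer, the tuned/correlated (TC) or first-order stable spline kernel
\cite{pillonetto,chen}.
For this kernel, the exact threshold over all systems and orders is a decay
parameter of $3/4$.
The proofs apply the classical parity interlacing obstruction
\cite{youla,vidyasagar} to two polynomials, the common factor of the limit and
the $1/k$ term found in \cite{lai}.

The remaining sections proceed as follows.
Section \ref{sec:model} describes equivalent models by polynomials.
Next, Section \ref{sec:compat} defines \emph{compatibility} as the existence of
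a common stabilizing controller and recalls a sign test for it.
Finally, Section \ref{sec:rls} derives a criterion for the failure of RLS and
proves the three thresholds.

\section{Input/Output Modeling and Equivalence}
\label{sec:model}

Let $z$ denote both a complex variable and the unit delay, let $\disk$ be the
closed unit disk, and let $\int$ denote the mean over the unit circle.
Let $\SP_j$ be the space of real polynomials of degree at most $j$, with
$\SP_{-1}=\{0\}$.
Polynomials are identified with their coefficient vectors, and $\|\cdot\|$ is
the Euclidean norm, so that $\|p\|^2=\int|p|^2$.

The true system is
\begin{align}
\label{eq:plant}
    a(z)y=b(z)u,
\end{align}
where $u_k=y_k=0$ for all $k<0$.
Definition \ref{def:plant} collects the standing assumptions.

\begin{defn}
\label{def:plant}
A \textbf{plant} is a pair $(a,b)$ of coprime real polynomials such that
$a(0)=1$, $a$ has no zero in $\disk$, and $b\ne0$.
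Its order is $n\triangleq\max\{\deg a,\deg b\}$.
An input $u$ is \textbf{admissible} if there is a real rational function $\Psi$,
finite and positive on the unit circle, such that, for all $j\ge0$,
\begin{align}
    \lim_{k\to\infty}\frac1k\sum_{i=0}^{k-1}u_iu_{i-j}=\int z^j\Psi.
\end{align}
It is \textbf{white} if $\Psi=1$.
\end{defn}

For example, almost every sequence of independent fair signs is white.
Below, $c$ and $C$ are positive constants that depend only on the plant and
$\Psi$ and may change from line to line.

Let $\nh>n$ and $r\triangleq\nh-n$.
A model of order $\nh$ is a vector
$\theta=[F_1\ \cdots\ F_\nh\ G_0\ \cdots\ G_\nh]^\rmT$.
It represents the equation $a_\theta(z)y=b_\theta(z)u$, where
\begin{align}
    a_\theta\triangleq1+\sum_{i=1}^\nh F_iz^i,\qquad
    b_\theta\triangleq\sum_{i=0}^\nh G_iz^i.
\end{align}
We identify $\theta$ with
$(a_\theta-1,b_\theta)\in z\SP_{\nh-1}\times\SP_\nh$ and write
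$\tht\triangleq(a-1,b)$.
Define the linear maps $S\colon\BBR^{2\nh+1}\to\SP_{\nh+n}$ and
$V\colon z\SP_{r-1}\to\BBR^{2\nh+1}$ by
\begin{align}
    S(f,h)\triangleq fb-ha,\qquad Vp\triangleq(pa,pb).
\end{align}
The \emph{error polynomial} of $\theta$ is
\begin{align}
    e_\theta\triangleq a_\theta b-b_\theta a=S(\theta-\tht),
\end{align}
and $\theta$ is \emph{equivalent} to the plant if $e_\theta=0$.
By Lemma \ref{lem:S}, this holds if and only if
$(a_\theta,b_\theta)=(qa,qb)$ for some $q\in\SP_r$ with $q(0)=1$, in agreement
with the notion of equivalence in \cite{lai}.

\begin{lem}
\label{lem:S}
$S$ is onto, and its kernel is the range of $V$.
Moreover, for all $\nh>n$,
\begin{align}
    cI\preceq SS^\rmT\preceq CI,\qquad cI\preceq V^\rmT V\preceq CI.
\end{align}
\end{lem}
\begin{proof}
By coprimeness, $fb=ha$ if and only if $(f,h)=(pa,pb)$ for a polynomial $p$.
The constraints on $(f,h)$ then say that $p\in z\SP_{r-1}$.
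Hence $S$ has rank $2\nh+1-r=\nh+n+1$ and is onto.
The bounds on $V^\rmT V$ follow from
$\|Vp\|^2=\int|p|^2(|a|^2+|b|^2)$, and $\|S\|\le C$ because $a$ and $b$ are
bounded on the circle.

The rank count also applies with $\nh=n$.
Thus, for $0\le j\le2n$, we can write $z^j=f_jb-h_ja$ with
$(f_j,h_j)\in z\SP_{n-1}\times\SP_n$.
Map $z^j$ to $(f_j,h_j)$ for $j\le2n$, and to $z^{j-2n}(f_{2n},h_{2n})$ for
$2n<j\le\nh+n$.
This is a right inverse of $S$.
It is the sum of a fixed finite-rank map and a multiplication by fixed
polynomials, so its norm is at most $C$.
Therefore $SS^\rmT\succeq cI$.
\end{proof}

Next, define $\xi$ by $a(z)\xi=u$ and $\xi_k=0$ for $k<0$.
Then $y=b(z)\xi$, and the residual of a model is
\begin{align}
\label{eq:residual}
    a_\theta(z)y-b_\theta(z)u=e_\theta(z)\xi.
\end{align}
Let $T_k$ be the symmetric matrix such that, for all $p\in\SP_{\nh+n}$,
$p^\rmT T_kp=\sum_{i=0}^{k-1}(p(z)\xi)_i^2$.
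If $u$ is admissible, then $T_k/k\to T$, where
\begin{align}
\label{eq:T}
    p^\rmT Tp=\int|p|^2\frac{\Psi}{|a|^2},\qquad cI\preceq T\preceq CI.
\end{align}
This follows by truncating the absolutely summable impulse response of $1/a$,
since a delay does not increase the energy of $u$ on $[0,k)$.
The regressor thus has limiting covariance $S^\rmT TS$, of the largest possible
rank $\nh+n+1$.
This is the persistent excitation hypothesis of \cite[Theorem 4]{lai}.

\section{Compatibility of Input/Output Models}
\label{sec:compat}

A \emph{controller} is an equation $d_u(z)u=-d_y(z)y$, where $d_u$ and $d_y$ are
real polynomials of any degree and $d_u(0)\ne0$.
It \emph{stabilizes} $\theta$ if $a_\theta d_u+b_\theta d_y$ has no zero in
$\disk$, and likewise for the plant.
Recall that $\theta$ is \emph{stabilizable}, meaning that such a controller
exists, if and only if $a_\theta$ and $b_\theta$ have no common zero in $\disk$.

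\begin{defn}
A model $\theta$ is \textbf{compatible} with the plant if some controller
stabilizes both. Otherwise, it is \textbf{incompatible}.
\end{defn}

Proposition \ref{prop:sign} is the form of the classical test for simultaneous
stabilization \cite{youla,vidyasagar} that we need.

\begin{prop}
\label{prop:sign}
Let $(a,b)$ be a plant and let $\theta$ be a model.
\begin{enumerate}
\item If $e_\theta$ has zeros $x_1,x_2\in[-1,1]$ such that
$a_\theta(x_1)a_\theta(x_2)<0$, then $\theta$ is incompatible.
\item If $\theta$ is stabilizable and $a_\theta>0$ on $[-1,1]$, then $\theta$ is
compatible.
\end{enumerate}
\end{prop}
\begin{proof}
To prove 1), suppose that a controller stabilizes both.
Then $a$, $\Delta\triangleq ad_u+bd_y$, and
$\Delta_\theta\triangleq a_\theta d_u+b_\theta d_y$ each have constant sign on
$[-1,1]$.
Evaluating the identity $a\Delta_\theta=a_\theta\Delta-e_\theta d_y$ at $x_1$
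and $x_2$ shows that $a_\theta(x_1)$ and $a_\theta(x_2)$ have the same sign,
which is a contradiction.

To prove 2), note that $aa_\theta$ and $e_\theta$ have no common zero in
$\disk$ and that $aa_\theta>0$ on $[-1,1]$.
By Lemma \ref{lem:ybl}, there are polynomials $d_1,d_2$ such that $d_1$ and
$aa_\theta d_1-e_\theta d_2$ have no zero in $\disk$.
The choice $d_u=ad_1-bd_2$ and $d_y=ad_2$ gives $\Delta=a^2d_1$ and
$\Delta_\theta=aa_\theta d_1-e_\theta d_2$.
If $d_u(0)=0$, add a small constant to $d_u$.
\end{proof}

\section{Compatibility of Models Identified using Recursive Least Squares}
\label{sec:rls}

Let $\theta_0\in\BBR^{2\nh+1}$ and let $P_0$ be positive definite.
By \eqref{eq:residual}, the RLS estimate $\theta_k$ is the minimizer of
\begin{align}
\label{eq:cost}
    e_\theta^\rmT T_ke_\theta
    +(\theta-\theta_0)^\rmT P_0^{-1}(\theta-\theta_0).
\end{align}
Write $a_k$, $b_k$, and $e_k$ for the polynomials of $\theta_k$.
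Proposition \ref{prop:limit} restates \cite[Theorem 4]{lai} in the present
coordinates.

\begin{prop}
\label{prop:limit}
Consider a plant and an admissible input.
There is a unique pair $(\theta^*,g)$ such that
\begin{align}
\label{eq:kkt}
    e_{\theta^*}=0,\qquad P_0^{-1}(\theta_0-\theta^*)=S^\rmT g.
\end{align}
Moreover, $\theta_k\to\theta^*$ and $ke_k\to e^*\triangleq T^{-1}g$.
\end{prop}
\begin{proof}
Since $S$ is onto, \eqref{eq:kkt} has the unique solution
$g=(SP_0S^\rmT)^{-1}e_0$ and $\theta^*=\theta_0-P_0S^\rmT g$.
Setting the gradient of \eqref{eq:cost} to zero and then applying $S$ gives
\begin{align}
    \theta_k&=\theta_0-P_0S^\rmT T_ke_k,\label{eq:thetak}\\
    e_0&=(I+SP_0S^\rmT T_k)e_k.\label{eq:ek}
\end{align}
Hence, for large $k$, $T_ke_k=(T_k^{-1}+SP_0S^\rmT)^{-1}e_0$, which tends to
$g$. Both limits follow.
\end{proof}

Let $q^*$ be the common factor of the limit, so that
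$(a_{\theta^*},b_{\theta^*})=(q^*a,q^*b)$.
Replacing $P_0$ by $\rho P_0$ with $\rho>0$ leaves $q^*$ unchanged and divides
$e^*$ by $\rho$.
Definition \ref{def:fail} names two mutually exclusive outcomes, and
Proposition \ref{prop:test} detects them from $q^*$ and $e^*$.

\begin{defn}
\label{def:fail}
RLS is \textbf{safe} if each controller that stabilizes the plant also
stabilizes $\theta_k$ for all sufficiently large $k$.
RLS \textbf{fails} if, for all sufficiently large $k$, $\theta_k$ is
stabilizable and incompatible with the plant.
\end{defn}

\begin{prop}
\label{prop:test}
Consider a plant and an admissible input.
If $q^*$ has no zero in $\disk$, then RLS is safe.
More generally, if $q^*$ and $e^*$ have no common zero in $\disk$, then the
following statements hold.
\begin{enumerate}
\item If $q^*>0$ on $[-1,1]$, then $\theta_k$ is compatible for all sufficiently
large $k$.
\item If $e^*$ changes sign at points $x_1,x_2\in(-1,1)$ such that
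$q^*(x_1)q^*(x_2)<0$, then RLS fails.
\end{enumerate}
\end{prop}
\begin{proof}
The first claim holds because $a_kd_u+b_kd_y\to q^*(ad_u+bd_y)$ uniformly on
$\disk$.
Next, $a_k\to q^*a$ and $ke_k\to e^*$ uniformly on $\disk$.
Thus, for large $k$, $a_k$ and $e_k$ have no common zero in $\disk$.
Since a common zero of $a_k$ and $b_k$ is a zero of $e_k$, $\theta_k$ is
stabilizable.
In case 1), $a_k>0$ on $[-1,1]$ for large $k$.
In case 2), $e_k$ has real zeros tending to $x_1$ and $x_2$, and $a_k$
eventually has opposite signs at these zeros.
Proposition \ref{prop:sign} completes the proof.
\end{proof}

The conditions of case 2), including the absence of common zeros, persist under
small perturbations of $(q^*,e^*)$.
They are also unaffected by scaling $P_0$, so weakening the regularization does
not remove the failure.
Furthermore, if $q^*$ has no zero on the unit circle, then the frequency
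response error $-e_k/(aa_k)$ is uniformly $O(1/k)$, even when RLS fails.

\begin{example}
The mechanism can be seen in closed form with a periodic input.
Let $a=b=1$, $\nh=2$, and $P_0=I$, and take the stable initial model
$a_0=1+z/2$, $b_0=2+z/2-4z^2$.
For $k\ge0$, let $u_k=1$ if $3$ divides $k$, and let $u_k=0$ otherwise.
Then $SS^\rmT=\diag(1,2,2)$, and $T_k$ is diagonal with first entry
$s=\lceil k/3\rceil$ and last entry $t=\lfloor k/3\rfloor$.
By \eqref{eq:thetak} and \eqref{eq:ek}, which hold for every input,
\begin{align*}
    e_k=\frac{4z^2}{1+2t}-\frac1{1+s},\qquad
    a_k=1+\frac z2-\frac{4tz^2}{1+2t}.
\end{align*}
The zeros of $e_k$ are $\pm x$, where $x>0$ and $x^2=(1+2t)/(4+4s)<1$, and
\begin{align*}
    a_k(\pm x)=1-\frac t{1+s}\pm\frac x2.
\end{align*}
For $k\ge15$, we have $0<1-t/(1+s)\le2/7$ and $x^2\ge11/28>(4/7)^2$.
Hence $a_k(-x)<0<a_k(x)$.
From step $15$ onward, the estimate is therefore coprime, and no controller that
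stabilizes it stabilizes the system $y=u$. \hfill$\diamond$
\end{example}

Let $\theta^\circ$, $q^\circ$, and $e^\circ$ denote $\theta^*$, $q^*$, and $e^*$
for $\theta_0=0$ and $P_0=I$.
By spectral factorization, there is $D\in\SP_n$ with no zero in $\disk$ such
that $D(0)>0$ and $|D|^2=|a|^2+|b|^2$ on the unit circle.
Lemma \ref{lem:standard} describes this initialization at high order.
Its two limits are classical Szeg\H{o} asymptotics.

\begin{lem}
\label{lem:standard}
For all $\nh>n$, $|e^\circ|\le C$ on $\disk$.
As $\nh\to\infty$, $q^\circ D\to D(0)$ uniformly on $\disk$, and
$\|\theta^\circ\|^2\to D(0)^2-1>0$.
\end{lem}
\begin{proof}
We have $e^\circ=T^{-1}(SS^\rmT)^{-1}b$.
The matrix $SS^\rmT$ has bounded entries and bandwidth at most $n$.
The entries of $T$ are Fourier coefficients of $\Psi/|a|^2$, so they decay
exponentially away from the diagonal.
By Lemma \ref{lem:S}, \eqref{eq:T}, and Lemma \ref{lem:decay}, the coefficients
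of $e^\circ$ have $\ell_1$ norm at most $C$.

Next, $\theta^\circ$ is orthogonal to $\ker S$ by \eqref{eq:kkt}, so it is the
equivalent model of least norm.
The equivalent model with factor $q$ has squared norm
\begin{align*}
    \|qD\|^2-1=D(0)^2-1+\|qD-D(0)\|^2.
\end{align*}
If $q$ is the Taylor polynomial of degree $r$ of $D(0)/D$, then the last term is
exponentially small in $r$.
The same is therefore true for $q^\circ$.
Both limits follow, since, for all $p\in z\SP_{\nh-1}$,
\begin{align}
\label{eq:sup}
    \max_{\disk}|p|\le\sqrt\nh\,\|p\|.
\end{align}
Finally, Jensen's formula and $b\ne0$ give
$\log D(0)^2=\int\log(|a|^2+|b|^2)>\int\log|a|^2=0$.
\end{proof}

\subsection{Failure with a Random Initial Guess}

We first keep $P_0$ scalar and perturb the initial guess.
Theorem \ref{theo:random} shows that failure is then the typical outcome at high
order, even if the guess is centered at the true coefficients.

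\begin{theo}
\label{theo:random}
For every plant and admissible input, there exist $C,\gamma,\nh_0>0$ with the
following property.
Let $\nh\ge\nh_0$, $\rho>0$, $0<\sigma\le1$, and $\bar\theta\in\{0,\tht\}$.
If $P_0=\rho I$ and $\theta_0\sim\mathcal N(\bar\theta,\sigma^2I)$, then
\begin{align}
\label{eq:random}
    1-C(\sigma^2\nh)^{-\gamma}\le\BBP(\text{RLS fails})\le C\sigma\sqrt\nh.
\end{align}
\end{theo}

The proof uses the near independence of the values of a random polynomial at
geometrically spaced distances from $1$.
This idea is standard in the study of real zeros; see \cite{dembo}.

\begin{proof}
We may assume that $\rho=1$ and $r\ge\nh/2$.
By \eqref{eq:kkt},
\begin{align*}
    \theta_0-\tht=V(q^*-1)+S^\rmT Te^*.
\end{align*}
By Lemma \ref{lem:S}, the two terms are the projections onto $\ker S$ and its
orthogonal complement.
Hence $q^*-1\in z\SP_{r-1}$ and $e^*\in\SP_{\nh+n}$ are \emph{independent}
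Gaussian vectors, with covariances
\begin{align*}
    \sigma^2(V^\rmT V)^{-1},\qquad \sigma^2T^{-1}(SS^\rmT)^{-1}T^{-1}.
\end{align*}
Both lie between $c\sigma^2I$ and $C\sigma^2I$.
The mean $(\bar q,\bar e)$ of $(q^*,e^*)$ is $(q^\circ,e^\circ)$ or $(1,0)$.
By Lemma \ref{lem:standard}, for large $\nh$,
\begin{align}
\label{eq:means}
    c\le\bar q\le C,\qquad|\bar e|\le C\qquad\text{on }[-1,1].
\end{align}
Conditioning on $q^*$, which has finitely many zeros, shows that $q^*$ and $e^*$
almost surely have no common zero.

To prove the upper bound, let $p\triangleq q^*-\bar q$. For $|x|<1$,
\begin{align*}
    \BBE|p'(x)|&\le C\sigma\Big(\sum_{j=1}^\nh j^2x^{2j-2}\Big)^{1/2}\\
    &\le C\sigma\min\{\nh,(1-|x|)^{-1}\}^{3/2}.
\end{align*}
Since $p(0)=0$, integration in $x$ gives
$\BBE\max_{[-1,1]}|p|\le C\sigma\sqrt\nh$.
By \eqref{eq:means} and Markov's inequality, $q^*>0$ on $[-1,1]$ except with
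probability at most $C\sigma\sqrt\nh$.
Case 1) of Proposition \ref{prop:test} now gives the upper bound.

The lower bound is trivial for large $C$ if $\sigma^2r<1$, so assume that
$\sigma^2r\ge1$.
Let $K\triangleq625$ and $m\triangleq1+\lfloor\log_K(\sigma^2r)\rfloor$.
For $1\le j\le m$, define $t_j\triangleq\sigma^{-2}K^{j-1}\in[1,r]$,
$x_j\triangleq\exp(-1/t_j)$, and
\begin{align*}
    X_j\triangleq\frac{e^*(x_j)}{\sigma\|\chi_{\nh+n+1}(x_j)\|},
\end{align*}
where $\chi_L(x)\triangleq[1\ x\ \cdots\ x^{L-1}]^\rmT$.
By Lemma \ref{lem:riesz}, the covariance of $X$ lies between $cI$ and $CI$, and
each denominator is at least $1/\sqrt3$.
Thus $|\BBE X_j|\le C$ by \eqref{eq:means}.
By Lemma \ref{lem:orthant}, each sign pattern of $X$ has probability at most
$2\exp(-\gamma_1m)$, where $\gamma_1>0$ depends only on the plant and $\Psi$.

For $0<\delta\le1/2$, at most $2\exp(mH(\delta))$ patterns have $\delta m$ or
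fewer sign changes, where $H$ is the binary entropy in natural units.
Fix $\delta$ such that $H(\delta)\le\gamma_1/2$.
Then, except with probability at most $4\exp(-\gamma_1m/2)$, the polynomial
$e^*$ changes sign in more than $\delta m$ of the intervals $(x_j,x_{j+1})$.
Take the first sign change in every second one of these intervals.
This gives $m'\ge\delta m/2$ points $\zeta_i=\exp(-1/s_i)$, determined by $e^*$
alone, such that
\begin{align*}
    \sigma^{-2}\le s_i\le r,\qquad s_{i+1}\ge Ks_i.
\end{align*}

Now condition on $e^*$, which does not change the law of $q^*$, and define
\begin{align*}
    Y_i\triangleq\frac{q^*(\zeta_i)}{\sigma\zeta_i\|\chi_r(\zeta_i)\|},
    \qquad1\le i\le m'.
\end{align*}
By Lemma \ref{lem:riesz}, applied to the values of $(q^*-1)/z\in\SP_{r-1}$, the
covariance of $Y$ lies between $cI$ and $CI$.
Its means are bounded by \eqref{eq:means}, since $\zeta_i\ge\exp(-1)$ and
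$\sigma\|\chi_r(\zeta_i)\|\ge1/\sqrt3$.
By Lemma \ref{lem:orthant}, $Y$ has both a positive and a negative entry except
with probability at most $4\exp(-cm')$.
In that event, case 2) of Proposition \ref{prop:test} applies.
Hence RLS fails except with probability at most $8\exp(-cm)$.
Since $m\ge\log_K(\sigma^2\nh/2)$, the lower bound follows.
\end{proof}

\subsection{Failure with Nearly Scalar Regularization}

Next, we keep $\theta_0=0$ and perturb $P_0$.
Let $\cond P_0$ be the ratio of its largest eigenvalue to its smallest.
Theorem \ref{theo:cond} determines, up to a constant factor, how far $\cond P_0$
may exceed one.

\begin{theo}
\label{theo:cond}
Let $\theta_0=0$.
For every plant and admissible input, there exist $C,\nh_0>0$ such that, for all
$\nh\ge\nh_0$, the following statements hold.
\begin{enumerate}
\item RLS is safe for every $P_0$ with $\cond P_0\le1+2/\sqrt\nh$.
\item RLS fails for some $P_0$ with $\cond P_0\le1+C/\sqrt\nh$, and for every
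positive multiple of that $P_0$.
\end{enumerate}
\end{theo}
\begin{proof}
To prove 1), let $\kappa\triangleq\cond P_0$, and scale $P_0$ so that
$\|I-P_0^{-1}\|=s\triangleq(\kappa-1)/(\kappa+1)$.
The vector $\nu\triangleq\theta^*-\theta^\circ$ lies in $\ker S$.
By \eqref{eq:kkt}, it is orthogonal to both $\theta^\circ$ and
$P_0^{-1}\theta^*$. Hence
\begin{align*}
    \|\nu\|^2=\nu^\rmT(I-P_0^{-1})\theta^*
    \le s\|\nu\|\sqrt{\|\theta^\circ\|^2+\|\nu\|^2},
\end{align*}
which is a form of Wielandt's inequality. It follows that
\begin{align*}
    \|(q^*-q^\circ)D\|=\|\nu\|
    \le\frac{\kappa-1}{2\sqrt\kappa}\|\theta^\circ\|
    \le\frac{\|\theta^\circ\|}{\sqrt\nh}.
\end{align*}
By \eqref{eq:sup}, $|q^*D-q^\circ D|\le\|\theta^\circ\|$ on $\disk$.
By Lemma \ref{lem:standard}, $q^\circ D\to D(0)$ uniformly, whereas
$\|\theta^\circ\|\to\sqrt{D(0)^2-1}<D(0)$.
Thus $q^*$ has no zero in $\disk$ for large $\nh$, and RLS is safe.

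To prove 2), we first choose the two polynomials and then find a $P_0$ that
produces them.
Let $x\triangleq1-1/\nh$, and let $h_0$ and $h_1$ be the sums of the even and
the odd monomials among $z,\ldots,z^r$, respectively.
For large $\nh$, $\|h_i\|\le\sqrt\nh$ and $h_i(x)\ge c\nh$, while
$h_i(-x)=(-1)^ih_i(x)$.
Hence any two bounded values at $\pm x$ are attained by a combination of $h_0$
and $h_1$ of norm $O(\nh^{-1/2})$.
By Lemma \ref{lem:standard}, $q^\circ(\pm x)$ and $e^\circ(\pm x)$ are bounded.
There are therefore $q\in\SP_r$ and $e\in\SP_{\nh+n}$ such that
\begin{gather*}
    q(0)=q(-x)=1,\quad q(x)=-1,\quad e(\pm x)=0,\\
    \|q-q^\circ\|+\|e-e^\circ\|\le C/\sqrt\nh.
\end{gather*}
For all but finitely many $t$, the polynomial $e+t(z^2-x^2)$ has simple zeros at
$\pm x$ and no zero in common with $q$.
Taking $t$ small, we may assume that $e$ has these properties.

Let $\theta\triangleq(qa-1,qb)$ and $d\triangleq-S^\rmT Te-\theta$.
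Since $\theta^\circ=-S^\rmT Te^\circ$, Lemma \ref{lem:S} and \eqref{eq:T} give
$\|\theta-\theta^\circ\|+\|d\|\le C/\sqrt\nh$.
In particular, $\|\theta\|\ge c$ for large $\nh$ by Lemma \ref{lem:standard}.
Consider Powell's symmetric rank-two update
\begin{align*}
    R\triangleq I+\frac{d\theta^\rmT+\theta d^\rmT}{\|\theta\|^2}
    -\frac{(d^\rmT\theta)\theta\theta^\rmT}{\|\theta\|^4}.
\end{align*}
Then $R\theta=-S^\rmT Te$ and $\|R-I\|\le3\|d\|/\|\theta\|\le C/\sqrt\nh$.
For large $\nh$, $P_0\triangleq R^{-1}$ is thus positive definite and
$\cond P_0\le1+C/\sqrt\nh$.
The pair $(\theta,Te)$ solves \eqref{eq:kkt}, so $q^*=q$ and $e^*=e$.
Case 2) of Proposition \ref{prop:test} applies at the points $\pm x$.
\end{proof}

\subsection{Failure with the Tuned/Correlated Kernel}

The matrix in Theorem \ref{theo:cond} is tailored to the plant.
We now fix a standard regularizer and vary the plant instead.
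For $0<\alpha<1$ and $\rho_y,\rho_u>0$, the TC kernel \cite{chen} gives
\begin{align}
\label{eq:tc}
    P_0=\begin{bmatrix}\rho_yK_1&0\\0&\rho_uK_0\end{bmatrix},\quad
    K_l\triangleq\big[\alpha^{\max\{i,j\}}\big]_{i,j=l}^\nh.
\end{align}
For a complex vector $v=(v_l,\ldots,v_\nh)$, set $v_{\nh+1}\triangleq0$ and
define $(Jv)_i\triangleq v_{i+1}$ and $\delta_i\triangleq v_i-v_{i+1}$.
Also define $\langle v,f\rangle\triangleq\bar f^\rmT K_l^{-1}v$ and
\begin{align*}
    w_i\triangleq\frac1{\alpha^i(1-\alpha)}\quad(i<\nh),\qquad
    w_\nh\triangleq\frac1{\alpha^\nh}.
\end{align*}
Since $\sum_{i\ge j}w_i^{-1}=\alpha^j$, we have the well-known factorization
\begin{align}
\label{eq:factor}
    K_l^{-1}=(I-J)^\rmT\diag(w_l,\ldots,w_\nh)(I-J).
\end{align}
Consequently,
\begin{align}
\label{eq:forms}
    \langle v,v\rangle=\sum_{i=l}^\nh w_i|\delta_i|^2,\quad
    \langle Jv,v\rangle=\sum_{i=l}^{\nh-1}w_i\delta_{i+1}\bar\delta_i.
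\end{align}

Lemma \ref{lem:rayleigh} expresses each cancelled pole as a Rayleigh quotient.
For diagonal weights, this device appears in \cite{beneteau}.
Here $J$ acts separately on the two blocks of a model.

\begin{lem}
\label{lem:rayleigh}
Let $\theta_0=0$, and suppose that $q^*=(1-\lambda z)q_1$, where $\lambda$ and
$q_1$ may be complex and $\deg q_1<r$.
Let $v\triangleq(zq_1a,zq_1b)$. Then
\begin{align}
    \theta^*=Jv-\lambda v,\qquad
    \lambda=\frac{\bar v^\rmT P_0^{-1}Jv}{\bar v^\rmT P_0^{-1}v}.
\end{align}
\end{lem}
\begin{proof}
Since $q_1(0)=1$, $Jv=(q_1a-1,q_1b)$, which gives the first identity.
Since $S\bar v=0$, \eqref{eq:kkt} implies that
$\bar v^\rmT P_0^{-1}\theta^*=0$, which gives the second.
\end{proof}

Theorem \ref{theo:tc} gives the exact threshold for this kernel.

\begin{theo}
\label{theo:tc}
Let $\theta_0=0$ and let $P_0$ be given by \eqref{eq:tc}.
\begin{enumerate}
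\item If $\alpha\le3/4$, then RLS is safe for every plant, every $\nh>n$, and
every admissible input.
\item If $\nh\ge4$ and
\begin{align}
\label{eq:tccond}
    \sum_{j=1}^{\nh-1}\Big(\frac{4\alpha}9\Big)^j>2(1-\alpha),
\end{align}
then there is a nonempty open set of plants of order $\nh-1$ for which RLS fails
under every white input.
\end{enumerate}
If $\alpha>3/4$, then \eqref{eq:tccond} holds for all sufficiently large $\nh$.
If $\alpha\ge0.77$, then it holds for all $\nh\ge4$.
\end{theo}
\begin{proof}
To prove 1), insert
\begin{align}
\label{eq:amgm}
    |\delta_i\delta_{i+1}|\le\tfrac34|\delta_i|^2+\tfrac13|\delta_{i+1}|^2
\end{align}
into \eqref{eq:forms}.
In the resulting bound on $|\langle Jv,v\rangle|$, the coefficient of
$w_i|\delta_i|^2$ is at most $3/4$ for $i=l$, is $3/4+\alpha/3$ for $l<i<\nh$,
and is $\alpha/(3-3\alpha)$ for $i=\nh>l$.
All of these are at most one.
Let $v\ne0$, and let $i$ be the first index with $\delta_i\ne0$.
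Either $i=l$, where the coefficient is less than one, or \eqref{eq:amgm} is
strict for the pair $(\delta_{i-1},\delta_i)$.
Hence $|\langle Jv,v\rangle|<\langle v,v\rangle$ for nonzero $v$ in either
block.
By Lemma \ref{lem:rayleigh}, every zero $1/\lambda$ of $q^*$ satisfies
$|\lambda|<1$, so RLS is safe.

The proof of 2) has three steps.
The denominator is chosen to make the common factor unstable, and the numerator
is then used to place the zeros of $e^*$.

\emph{Step 1: the denominator.}
Work in the block $l=1$, and let $n\triangleq\nh-1$.
Choose $v$ with $\delta_i=s(3/2)^i$, where $s>0$ is such that
$v_1=\sum_i\delta_i=1$.
Define $a\triangleq\sum_{i=1}^\nh v_iz^{i-1}$, so that $v=za$.
Then $a$ has degree $n$ and positive coefficients, and $a(0)=1$.
Moreover, $(1-z)a=1-\sum_i\delta_iz^i$ vanishes in $\disk$ only at $z=1$, and
$a(1)>0$. Thus $a$ has no zero in $\disk$.
By \eqref{eq:forms},
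\begin{align*}
    \lambda_0\triangleq\frac{\langle Jv,v\rangle}{\langle v,v\rangle}
    =\frac{3U}{2(U+1)},\quad
    U\triangleq\frac1{1-\alpha}\sum_{j=1}^{n}\Big(\frac{4\alpha}9\Big)^j.
\end{align*}
By \eqref{eq:tccond}, $U>2$, and hence $1<\lambda_0<3/2$.

\emph{Step 2: a nondegenerate pairing.}
For $f\in z\SP_n$, define
\begin{align*}
    \ell(f)\triangleq-\rho_y^{-1}\langle Jv-\lambda_0v,f\rangle.
\end{align*}
Reduction modulo $a$ maps $z\SP_n$ onto $\SA\triangleq\BBR[z]/(a)$, with kernel
spanned by $za$.
Since $\ell(za)=0$, we may regard $\ell$ as a linear functional on $\SA$.
We claim that every linear functional on $\SA$ has the form
$p\mapsto\ell(\eta p)$ with $\eta\in\SA$.

Let $\mu\triangleq3/(2\alpha)>1$ and
$B\triangleq s(3/2-\lambda_0)/(1-\alpha)>0$.
For $1\le i\le n$, $w_i(\delta_{i+1}-\lambda_0\delta_i)=B\mu^i$.
Thus, if the coefficient $f_\nh$ is zero, then \eqref{eq:factor} gives
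\begin{align}
    -\rho_y\ell(f)&=B\sum_{i=1}^n\mu^i(f_i-f_{i+1})\nonumber\\
    &=B\big[(1-\mu^{-1})f(\mu)+f'(0)\big].\label{eq:ell}
\end{align}
Suppose that the claim is false, and extend $\ell$ complex-linearly.
The elements $\eta$ with $\ell(\eta p)=0$ for all $p$ then form a nonzero ideal
of $\mathbb C[z]/(a)$.
This ideal is generated by a proper divisor of $a$, so it contains
$a/(z-\zeta)$ for some zero $\zeta$ of $a$.
Note that $\zeta\notin[0,\infty)$, because $a$ has positive coefficients.
Applying \eqref{eq:ell} to $f=za/(z-\zeta)$, which has degree $n$, yields
\begin{align*}
    \frac{(\mu-1)a(\mu)}{\mu-\zeta}=\frac1\zeta.
\end{align*}
Hence $\zeta=\mu/[1+(\mu-1)a(\mu)]>0$.
This contradiction proves the claim.

\emph{Step 3: the numerator.}
For $\eta\in\SA$, define $g_\eta$ by $g_\eta^\rmT p=\ell(\eta p)$ for all
$p\in\SP_{\nh+n}$.
Choose $0<x_1<1/\lambda_0<x_2<1$, and let
\begin{align*}
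    e^\sharp\triangleq z^{\nh+1}(z-x_1)(z-x_2).
\end{align*}
Since $n\ge3$, $e^\sharp\in\SP_{\nh+n}$.
For a white input, $T$ depends only on $a$, and \eqref{eq:T} gives
$(ha)^\rmT Te^\sharp=\int\bar h\,e^\sharp/a=0$ for all $h\in\SP_\nh$.
Thus $Te^\sharp$ defines a functional on $\SA$, and, by Step 2,
$Te^\sharp=g_\eta$ for some $\eta$.
The pair $(1-\lambda_0z,\,T^{-1}g_\eta)$ satisfies the conditions of case 2) of
Proposition \ref{prop:test}.
These conditions are open and the invertible elements of $\SA$ are dense.
We may therefore perturb $\eta$ so that it is invertible and the conditions
still hold.

Let $\beta\in\SP_{n-1}$ represent $\eta^{-1}$.
For $\varepsilon>0$, $(a,\varepsilon\beta)$ is a plant of order $n$.
Since $r=1$, its common factor is $q^*=1-\lambda z$.
Lemma \ref{lem:rayleigh}, with $q_1=1$, shows that, as $\varepsilon\to0$,
\begin{align*}
    \lambda\to\lambda_0,\qquad\theta^*\to(Jv-\lambda_0v,\,0).
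\end{align*}
By \eqref{eq:kkt}, for all $(f,h)\in z\SP_n\times\SP_\nh$,
\begin{align*}
    g^\rmT(\varepsilon f\beta-ha)=-(f,h)^\rmT P_0^{-1}\theta^*\to\ell(f).
\end{align*}
Taking $h=0$ and then $f=0$ gives
\begin{align*}
    \varepsilon g^\rmT(f\beta)&\to\ell(f)=g_\eta^\rmT(f\beta),\\
    \varepsilon g^\rmT(ha)&\to0=g_\eta^\rmT(ha).
\end{align*}
By Lemma \ref{lem:S}, the polynomials $f\beta$ and $ha$ span $\SP_{\nh+n}$.
Hence $\varepsilon g\to g_\eta$, and
$(q^*,\varepsilon e^*)\to(1-\lambda_0z,\,T^{-1}g_\eta)$.
RLS therefore fails for all sufficiently small $\varepsilon>0$.
Since $q^*$ and $e^*$ depend continuously on the plant, it also fails on a
neighborhood of each such plant.

Finally, if $\alpha>3/4$, then the left side of \eqref{eq:tccond} tends to
$4\alpha/(9-4\alpha)>1/2>2(1-\alpha)$.
If $\alpha\ge0.77$, then its first three terms sum to more than $0.49$, whereas
$2(1-\alpha)\le0.46$.
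\end{proof}

\section{Conclusions}

Convergence of RLS to an equivalent model does not imply that the estimates and
the true system eventually share a stabilizing LTI controller, even for a stable
SISO system with noise-free data and white input.
For every plant and admissible input, the initialization $\theta_0=0$,
$P_0=\rho I$ has a margin of order $\nh^{-1/2}$ at high model order, in the
senses of Theorems \ref{theo:random} and \ref{theo:cond}.
With zero initial guess, the TC kernel is safe for all plants and orders exactly
when $\alpha\le3/4$.

These results concern fixed LTI controllers for the unreduced estimate,
identified from open-loop data.
They do not apply if nearly common factors are removed before the design, and
they do not determine the behavior of a loop in which the controller is updated
at every step.
In addition, the plants of Theorem \ref{theo:tc} have small gain and are
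constructed for fixed hyperparameters.
Whether hyperparameters tuned from data avoid the failure is left open, as are
the best exponent $\gamma$ in Theorem \ref{theo:random} and the best constant
$C$ in Theorem \ref{theo:cond}.

One implication concerns model order selection.
Once the order exceeds that of the true system, raising it further does not
affect the equivalence of the limit.
It does, however, shrink the tolerance on the initialization, so the order and
the initialization should be chosen together when the model is meant for
feedback.

\appendix

\begin{lema}
\label{lem:ybl}
Let $p_1,p_2$ be real polynomials with $p_1(0)\ne0$ and no common zero in
$\disk$.
If $p_1$ has the same sign at all zeros of $p_2$ in $[-1,1]$, then there are
real polynomials $d_1,d_2$ such that neither $d_1$ nor $p_1d_1+p_2d_2$ has a
zero in $\disk$.
\end{lema}
\begin{proof}
This is the sufficiency of parity interlacing for stabilization by a stable
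controller \cite{youla,vidyasagar}, written in the delay variable.
\end{proof}

\begin{lema}
\label{lem:decay}
Let $A\succeq cI$ be symmetric with $|A_{ij}|\le C\tau^{|i-j|}$, where $c>0$ and
$0<\tau<1$.
Then the $\ell_1$ operator norm of $A^{-1}$ is bounded in terms of $c$, $C$, and
$\tau$ alone.
\end{lema}
\begin{proof}
This is classical (see \cite{demko} for band matrices), and we recall the
Combes--Thomas argument.
Let $E_s\triangleq\diag(\exp(si))$.
There is $s_0>0$, depending only on $c,C,\tau$, such that, for $|s|\le s_0$,
\begin{align*}
    \|E_sAE_s^{-1}-A\|\le C\sum_{j\in\mathbb Z}\tau^{|j|}|\exp(sj)-1|\le c/2.
\end{align*}
Hence $\|E_sA^{-1}E_s^{-1}\|\le2/c$.
Taking $s=\pm s_0$ gives $|(A^{-1})_{ij}|\le(2/c)\exp(-s_0|i-j|)$, which is
summable in $i$.
\end{proof}

\begin{lema}
\label{lem:riesz}
Let $t_1,\ldots,t_m\in[1,L]$ satisfy $t_{j+1}\ge625\,t_j$, and let
$v_j\triangleq\chi_L(\exp(-1/t_j))$.
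Then $\|v_j\|^2\ge t_j/3$, and the Gram matrix of the vectors $v_j/\|v_j\|$ lies
between $I/2$ and $3I/2$.
\end{lema}
\begin{proof}
Summing a geometric series gives
\begin{align*}
    \|v_j\|^2=\frac{1-\exp(-2L/t_j)}{1-\exp(-2/t_j)}
    \ge\frac{1-\exp(-2)}2\,t_j\ge\frac{t_j}3.
\end{align*}
For $i<j$, $0\le v_i^\rmT v_j\le(1-\exp(-1/t_i))^{-1}\le2t_i$.
The normalized inner product is thus at most
$6\sqrt{t_i/t_j}\le6\cdot25^{i-j}$.
The off-diagonal entries in each row therefore sum to at most $12/24=1/2$.
\end{proof}

\begin{lema}
\label{lem:orthant}
Let $X\in\BBR^m$ be Gaussian, with covariance between $cI$ and $CI$, where
$c>0$, and with $|\BBE X_j|\le M$ for all $j$.
There is $\gamma>0$, depending only on $c,C,M$, such that, for all
$s\in\{-1,1\}^m$,
\begin{align*}
    \BBP(s_jX_j\ge0\text{ for all }j)\le2\exp(-\gamma m).
\end{align*}
\end{lema}
\begin{proof}
In distribution, $X=W+\sqrt c\,Z$, where $Z$ is standard normal and $W$ is an
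independent Gaussian vector with mean $\BBE X$ and covariance at most $CI$.
Since $\BBE\exp(\|W-\BBE W\|^2/(4C))\le2^{m/2}$, Markov's inequality gives
$\|W\|\le(M+2\sqrt C)\sqrt m$ except with probability at most
$2^{m/2}\exp(-m)$.
When this bound holds, at least $m/2$ coordinates satisfy
$|W_j|\le A\triangleq\sqrt2(M+2\sqrt C)$.
Given such a $W$, the event in question has probability at most
$\Phi(A/\sqrt c)^{m/2}$, where $\Phi$ is the standard normal distribution
function.
Adding the two bounds proves the lemma.
\end{proof}

\end{document}
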